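\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\f}{\tilde{f}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\seg}{\operatorname{seg}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{Aligning Two Items with a Noisy Oracle:\\
The Exact Query Exponent on a Known Sparse Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ items has a hidden label in $\Z_k$, and a noisy oracle reports
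label differences along the edges of a known random graph $G(n,d/n)$. We ask
how many queries are needed to learn anything about the difference between two
given items. Let $\lambda$ be the second largest modulus of an eigenvalue of
the noise matrix. For every constant $k$, every noise distribution with
$\lambda<1$, and every constant $d$ with $d\lambda^2>1$, we determine the
exponent of the query complexity. If $d\lambda^4\ge1$, the answer is
$n^{\gamma+o(1)}$ with $\gamma=\ln(1/\lambda^2)/\ln(d\lambda^2)$, and a
non-adaptive vote over paths attains it. If $d\lambda^4<1$, then
$n/\mathrm{polylog}(n)$ queries are necessary, so one pair costs almost as much
as reading the whole graph. The lower bounds hold for adaptive algorithms with
unlimited computation, even if they may choose any distant pair after seeing
the answers. The main tool is a signed form of information percolation that
remains valid under adaptive queries.
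\end{abstract}

\section{Introduction}
\label{sec:intro}

In joint alignment, a set $V$ of $n$ items carries an unknown assignment
$g:V\to\Z_k$, and we observe noisy values of some differences $g(u)-g(v)$. The
items may be images of one object and the labels their orientations. For $k=2$
they may be the members of a signed social network. Mitzenmacher and Tsourakakis
\cite{MT} recover $g$ one pair at a time. They join $x$ to $y$ by many paths in
a random graph, add up the answers along each path, and take a vote. For
recovering all of $g$ there are better methods \cite{CC,LMT}. The vote, however,
is local: the estimate of $g(x)-g(y)$ reads only the answers on its own paths.
This matters when only some pairs can be compared, each comparison is expensive,
and only a few differences are wanted. We show that for this task a path vote
has the optimal exponent among all algorithms, and we find the point at which
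local alignment becomes impossible.

\spara{Model.} Fix an integer $k\ge2$, a real $d>1$, and a probability
distribution $(q_0,\dots,q_{k-1})$ on $\Z_k$. The pairs that can be compared are
the edges of $G\sim G(n,d/n)$, each oriented from its smaller to its larger
endpoint. The algorithm is given $G$ for free. The labels $g(v)$ are independent
and uniform. A query to the edge $e=(u,v)$ returns
\begin{equation}
\label{eq:model}
\f(e)=g(u)-g(v)+\xi_e \bmod k ,
\end{equation}
where the $\xi_e$ are independent and $\Pr[\xi_e=i]=q_i$. Repeating a query
returns the same answer. With $\omega=e^{2\pi\sqrt{-1}/k}$, put
\[
\lambda=\max_{1\le j<k}\Big|\sum_{i} q_i\,\omega^{ij}\Big| ,
\]
and assume $0<\lambda<1$. The basic model of \cite{MT} has errors $+1$ and $-1$,
each with probability $q/2\le1/4$. There $\lambda=1-q+q\cos(2\pi/k)$.

\begin{tcolorbox}
\begin{problem}
\label{prob}
Given $G$ and two fixed items $x,y$, how many adaptive queries does it take to
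guess $g(x)-g(y)$ with probability $1/k+\Omega(1)$?
\end{problem}
\end{tcolorbox}

\noindent Our main result gives the exponent throughout the regime
$d\lambda^2>1$, that is, above the Kesten--Stigum bound.

\begin{theorem}
\label{thm:main}
Suppose that $d\lambda^2>1$, and let
$\gamma=\dfrac{\ln(1/\lambda^2)}{\ln(d\lambda^2)}$.
\begin{enumerate}
\item[(a)] A non-adaptive algorithm with polynomial expected running time makes
at most $\min\{O(n^\gamma\ln n),|E(G)|\}$ queries and finds $g(x)-g(y)$ with
probability $1/k+\Omega(1)$.
\item[(b)] If $d\lambda^4\ge1$ and $\epsilon>0$, then every adaptive algorithm
with at most $n^{\gamma-\epsilon}$ queries succeeds with probability at most
$1/k+o(1)$.
\item[(c)] If $d\lambda^4<1$, then there is a constant $C_0$ such that every
adaptive algorithm with at most $n/(\ln n)^{C_0}$ queries succeeds with
probability at most $1/k+o(1)$.
\end{enumerate}
\end{theorem}

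Note that $\gamma<1$ exactly when $d\lambda^4>1$. In the range
$\lambda^{-2}<d<\lambda^{-4}$ the answers carry information on $g(x)-g(y)$, but
no algorithm can extract it from $n^{1-\epsilon}$ of them. For example, take
$k=2$ and $10\%$ wrong answers. One pair then costs $n^{1-o(1)}$ queries for
$1.57\le d\le2.44$, and about $n^{0.24}$ queries for $d=10$.

The lower bounds follow from a stronger statement. Below the budget, an algorithm
learns nothing about \emph{any} pair whose distance is much larger than
$\ln\ln n$. We write \whp{} for ``with probability tending to $1$''.

\begin{theorem}
\label{thm:lower}
If $d\lambda^4\ge1$, let $M=\lfloor n^{\gamma-\epsilon}\rfloor$ with
$0<\epsilon<\gamma$. If $d\lambda^4<1$, let $M=\lfloor n/(\ln n)^{C_0}\rfloor$
with $C_0$ a sufficiently large constant. There are constants $c,C>0$ such that
\whp{} $G$ has the following property for all $\ell\ge1$. Suppose that an
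adaptive algorithm makes at most $M$ queries, and then outputs two items $x,y$
with $\dist_G(x,y)\ge\ell$ and a guess for $g(x)-g(y)$. Then the guess is
correct with probability at most
\[
\frac1k+(\ln n)^{C}e^{-c\ell}.
\]
\end{theorem}

\spara{Related work.} For exact recovery of all labels under uniform corruption,
Chen and Cand\`es \cite{CC} and Larsen, Mitzenmacher and Tsourakakis \cite{LMT}
found the non-adaptive query complexity up to a constant factor. Both \cite{MT}
and \cite{LMT} close by asking about adaptive algorithms and approximate
recovery. Problem~\ref{prob} is a local form of these two questions.

When all answers are available, the condition $d\lambda^2>1$ is familiar from
block models \cite{HLM,Mas,MNS}. The estimator in Theorem~\ref{thm:main}(a) is
the self-avoiding walk estimator of that literature, in the form used by Hopkins
and Steurer \cite{HS}. We only choose its length and count the edges it reads.
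The contribution of this paper is the lower bound.

Sublinear algorithms have mostly been studied when the graph is hidden and must
be explored. In that setting, for $k=2$ and error rate $q$, Chiplunkar, Kapralov,
Khanna, Mousavifar and Peres \cite{CKKMP} showed that $n^{1/2+\Omega(q)}$ probes
of a random regular graph are needed to tell the answers from pure noise; see
also Yoshida \cite{Yos}. The quantity $d\lambda^4$ occurs in the sufficient
conditions for the sphere comparison algorithm of Abbe and Sandon \cite{AS}. A
recent preprint of Wan and Xu \cite{WX} announces a threshold connected with
noise and the birthday scale. We have not compared it with our results in
detail, and we claim no priority for thresholds on hidden graphs. On a known
graph there is no birthday barrier. The exponent $\gamma$ can be arbitrarily
small, and the algorithm may search $G$ for its most favorable subgraph.

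The closest lower bounds for known graphs are the information percolation
inequalities of Abbe and Boix-Adser\`a \cite{AB} and of Polyanskiy and Wu
\cite{PW}. They apply to a set of edges that is fixed in advance. They also use
a contraction coefficient of the noise, which equals $\lambda^2$ for $k=2$ but
can be larger for $k\ge3$. To our knowledge, the exponent in Problem~\ref{prob}
had not been determined even for $k=2$ and non-adaptive queries.

\section{Theoretical Preliminaries}
\label{sec:prelim}

We write $v(K)$ and $e(K)$ for the numbers of vertices and edges of a graph $K$.
We use three standard facts.
\begin{itemize}
\item Let $K$ be connected, with minimum degree at least $2$ and
$\sigma=e(K)-v(K)\ge1$. Then $K$ has at most $2\sigma$ vertices of degree at
least $3$. They cut $K$ into at most $3\sigma$ paths, possibly closed, which we
call \emph{threads}.
\item A $2$-edge-connected multigraph $K$ can be built from any one of its cycles
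by adding $e(K)-v(K)$ \emph{ears}. An ear is a path, possibly closed, whose ends
are already present and whose edges and inner vertices are new \cite{Rob}.
\item A function $\{0,1\}^m\to\{0,1\}$ agrees with a unique multilinear
polynomial. By M\"obius inversion, its coefficients have absolute value at most
$2^m$.
\end{itemize}

The first lemma is a crude form of the $2$-smoothness of $L^p$; see \cite{Pin}.

\begin{lemma}
\label{lem:smooth}
If $a\in\mathbb R$, $p\ge2$, $\E X=0$ and $|X|\le B$, then
$\E|a+X|^p\le(a^2+3pB^2)^{p/2}$.
\end{lemma}

\begin{proof}
Let $R=a^2+B^2$, which we may assume is positive. If $pB^2>R$, then
$(a+X)^2\le2R<2pB^2$. Otherwise use $(a+X)^2\le R+2aX\le Re^{2aX/R}$.
Hoeffding's lemma gives
$\E|a+X|^p\le(Re^{pB^2/R})^{p/2}\le(R+2pB^2)^{p/2}$.
\end{proof}

The lower bound uses only two properties of $G$. The first is well known; see
for instance \cite{BLM}.

\begin{lemma}
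\label{lem:growth}
Whp, for all $i\ge0$, every ball of radius $i$ in $G$ has at most $d^i\ln^2n$
vertices.
\end{lemma}

\begin{proof}
Let $Z_i$ count the vertices at distance $i$ from a fixed vertex. For $u\ge0$ we
have $\E[e^{uZ_{i+1}}\mid Z_0,\dots,Z_i]\le\exp(d(e^u-1)Z_i)$. Put
$t=\min\{1/2,(d-1)/4\}$ and $u_i=td^{-i}(1+d^{-i})$. Then
$d(e^{u_{i+1}}-1)\le du_{i+1}(1+u_{i+1})\le u_i$, so $\E e^{u_iZ_i}\le e$. Hence
$\Pr[Z_i\ge(3/t)d^i\ln n]\le en^{-3}$. Take a union bound over the vertex and
$i<n$, and sum over the layers.
\end{proof}

\begin{lemma}
\label{lem:sparse}
Fix $0<\eta<1$, let $1\le M'=o(n)$, and put $r_1=(1-\eta)\log_d(n/M')$. Whp every
subgraph $K$ of $G$ with $v(K)\le M'$ satisfies $r_1(e(K)-v(K))\le e(K)$.
\end{lemma}

\begin{proof}
A minimal counterexample is connected and has minimum degree at least $2$. It
has $\sigma=e-v\ge1$ and $e<r_1\sigma$. Deleting an edge restores the inequality,
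so $\sigma\le v+1\le2M'$. Replace each thread by a single edge. The result is a
tree on at most $2\sigma$ vertices together with $\sigma+1$ further edges. Up to
isomorphism there are at most
$4^{2\sigma}\binom{4\sigma^2+\sigma}{\sigma+1}\le(C\sigma)^\sigma$ such
multigraphs, and the thread lengths can be chosen in at most $(Cr_1)^{3\sigma}$
ways. Each resulting graph has at most
$n^v(d/n)^e\le(d^{r_1}/n)^\sigma$ copies in $G$ in expectation. Since
$M'd^{r_1}/n=(M'/n)^\eta$, the expected number of minimal counterexamples is at
most $\sum_{\sigma\ge1}(Cr_1^3(M'/n)^\eta)^\sigma=o(1)$.
\end{proof}

\section{Proposed Method}
\label{sec:proposed}

\spara{Proof strategy.} The value of $\gamma$ is easy to guess. To have $N$ paths
between $x$ and $y$ we must allow length $L\approx\log_d(nN)$. Each path has bias
$\lambda^L$, so a vote needs $N\lambda^{2L}\ge1$, which gives $N\approx n^\gamma$.
We first turn this into an algorithm. The lower bound then has four steps.
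\begin{enumerate}
\item We give the algorithm extra answers for free, so that the queried graph $H$
grows by pendant edges and by \emph{links} that lie far from each other.
\item We count the subgraphs of $H$ that can carry information from $x$ to $y$.
The exponent $\gamma$ and the threshold $d\lambda^4=1$ arise here.
\item We construct a function $\Psi$ of the noise, which is a sum over these
subgraphs, such that $\E|\Psi|$ bounds the advantage of the algorithm.
\item We bound $\Psi$ by a martingale argument. Adaptivity costs a
polylogarithmic factor per link, which is affordable because links are far apart.
\end{enumerate}

\spara{Key differences with prior work.} The lower bound of \cite{CKKMP} shows
that the answers look like pure noise. On a known graph this is false. With
probability bounded away from zero $G$ contains a triangle, and its three answers
already have a biased sum. We therefore need a bound that ignores cycles not
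attached to $x$ and $y$. Information percolation \cite{AB,PW} does this for a
fixed graph. Its erasure model is of no use against adaptive queries, because an
algorithm that sees the erasures follows only the surviving edges. Step 3
replaces the comparison with erasures by an identity, which holds separately for
every transcript.

Several ingredients have precedents. Bounding an estimator by a certificate in
the noise variables is the approach of Schramm and Wein \cite{SW} and of Sohn and
Wein \cite{SoW} to low-degree polynomials. The closure operation in step 1 is of
the kind used by Shelah and Spencer \cite{SS}. Step 4 is related to martingale
bounds on the Fourier growth of decision trees \cite{GTW}. That only $\lambda$
matters, for every $k$, parallels robust reconstruction on trees \cite{JM}.

\spara{An algorithm for one pair.} Write $\Delta=g(x)-g(y)$, and fix $j$
attaining the maximum in the definition of $\lambda$. For a path $P$ from $x$ to
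$y$, let $\f(P)$ be the sum of its answers, with a minus sign on edges traversed
against their orientation. Define $\xi(P)$ in the same way. Then
$\f(P)=\Delta+\xi(P)$. The number $m_P=\E\,\omega^{j\xi(P)}$ is known, and its
modulus is $\lambda^{e(P)}$. Put
\[
L=\Big\lceil\frac{\ln n}{\ln(d\lambda^2)}\Big\rceil,\qquad
N_0=\prod_{i=2}^{L}(n-i),\qquad N=N_0\Big(\frac dn\Big)^L,\qquad
\kappa=2+\Big(1-\frac1{d\lambda^2}\Big)^{-2}.
\]
Thus $N$ is the expected number of $x$--$y$ paths of length $L$, and
$N\le d^L/n\le dn^\gamma$.

\begin{algorithm}[ht]
\caption{\label{alg}Aligning the pair $x,y$}
\begin{algorithmic}
\STATE $\mathcal P\leftarrow$ all paths of length $L$ from $x$ to $y$ in $G$
\STATE $W'\leftarrow0$
\IF{$|\mathcal P|\le16\kappa N$}
\STATE Query the edges of these paths
\STATE $W\leftarrow N^{-1}\sum_{P\in\mathcal P}\omega^{j\f(P)}/m_P$
\STATE If $|W|\le4\kappa$, set $W'\leftarrow W$
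\ENDIF
\STATE Output $a\in\Z_k$ with probability
$\frac1k\big(1+\frac1{4\kappa}\operatorname{Re}(W'\omega^{-ja})\big)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Algorithm~\ref{alg} makes at most $16\kappa NL=O(n^\gamma\ln n)$ queries.
Depth-first search lists $\mathcal P$ in polynomial expected time, since the
expected number of paths of length at most $L$ from $x$ is $O(d^L)$.

Define $W$ by the formula in the algorithm, whether or not it is computed. Then
$\E[W\omega^{-j\Delta}]=1$. If $t(P,P')$ is the number of edges common to two
$x$--$y$ paths of length $L$ in the complete graph, then
\[
\E|W|^2\le N_0^{-2}\sum_{P,P'}\Big(\frac n{d\lambda^2}\Big)^{t(P,P')}.
\]
Since $N_0=(1-o(1))n^{L-1}$, the terms with $P=P'$ contribute at most
$(1+o(1))n(d\lambda^2)^{-L}\le1+o(1)$. If $P\ne P'$, the common edges form
vertex-disjoint subpaths: one with $i\ge0$ edges at $x$, one with $i'\ge0$ edges
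at $y$, and $u\ge0$ others. They contain $t+u$ inner vertices of $P'$. Given $P$,
each of the $u$ other subpaths can be chosen and placed on $P'$ in at most $2L^3$
ways. The remaining vertices can be chosen in at most $n^{L-1-t-u}$ ways. These
terms therefore contribute at most
$(1+o(1))\sum_{i,i',u\ge0}(d\lambda^2)^{-i-i'}(2L^3/n)^u$. Hence
$\E|W|^2\le\kappa$ for large $n$.

By the Markov and Cauchy--Schwarz inequalities,
$\E|W-W'|\le\sqrt{\kappa/(16\kappa)}+\kappa/(4\kappa)=1/2$. The output thus
equals $\Delta$ with probability at least $\frac1k(1+\frac1{8\kappa})$.
\end{proof}

\spara{Parameters for the lower bound.} Let $M$ be as in
Theorem~\ref{thm:lower}. For a constant $0<\eta\le1/20$, put
\begin{gather*}
M'=M\ln^2n,\qquad r=(1-\eta)^2\log_d(n/M'),\qquad b=\lceil\eta r\rceil,\qquad
D=\lceil2/\eta\rceil,\\
s=\lfloor b/D\rfloor,\qquad \rho=\lfloor(\tfrac12-7\eta)r\rfloor,\qquad
\theta=(M')^{1/(\rho+\log_dM')}.
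\end{gather*}
Note that $1\le\theta\le d$. We choose $\eta$ so that
$\limsup_n\theta\lambda^4<1$. If $d\lambda^4<1$, take $\eta=1/20$. Otherwise let
$\alpha=\gamma-\epsilon\in(0,1)$. As $n\to\infty$ and then $\eta\to0$,
\[
\log_d\theta\longrightarrow\frac{2\alpha}{1+\alpha}
<\frac{2\gamma}{1+\gamma}=\log_d\lambda^{-4},
\]
so a small $\eta$ works. Next choose a constant $\beta>0$, and then a constant
integer $h\ge2$, such that
\begin{equation}
\label{eq:params}
\limsup_n\,(1+\beta)^4\lambda^2\sqrt\theta<1
\qquad\text{and}\qquad
2k\lambda^h\le\lambda_1^h,\quad\text{where }\lambda_1=(1+\beta)\lambda<1 .
\end{equation}
From now on $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $k,d,\epsilon$ and the noise, but not on $C_0$. We have
$s=O(\ln n)$. We can also make $s/\ln\ln n$ larger than any given constant: this
is automatic if $d\lambda^4\ge1$, and otherwise we take $C_0$ large.

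We take $n$ large and fix a graph $G$ that satisfies the conclusions of
Lemmas~\ref{lem:growth} and~\ref{lem:sparse}. By fixing its coins, we may assume
that the algorithm is deterministic.

\spara{Scheduling the queries.} We reveal the answers in the following form.

\begin{definition}
A \emph{schedule} builds a subgraph of $G$ from the empty graph. Each step adds
one of the following.
\begin{itemize}
\item A new isolated vertex.
\item A new vertex with a \emph{pendant edge} to an existing vertex, its
\emph{parent}.
\item A \emph{link}. An \emph{open} link is a path with $h$ edges whose two ends
exist already and whose inner vertices are new. A \emph{closed} link is a cycle
with at most $h$ edges, all of whose vertices are new.
\end{itemize}
\end{definition}

The pendant edges form a rooted forest, whose roots are the vertices without a
parent. The words \emph{depth}, \emph{up}, \emph{down} and \emph{below} refer to
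this forest. A path is \emph{vertical} if it joins a vertex to one of its
ancestors along pendant edges. Any path of pendant edges first goes up and then
goes down.

\begin{lemma}
\label{lem:schedule}
For every algorithm with at most $M$ queries there is a schedule in which each
step is determined by the answers on the edges of the earlier steps. Its final
graph $H$ contains all queried edges, has at most $M'$ vertices, and has the
following properties.
\begin{enumerate}
\item[(i)] Distinct links are at distance at least $s/3$ in $H$.
\item[(ii)] For every vertex $z$ and every $i\ge1$, at most $\theta^i\ln^3n$
vertices of links lie exactly $i$ levels below $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Closure.} For a graph $K$ let $\delta(K)=r\,v(K)-(r-1)e(K)$, and for a
vertex set $U$ let $\delta(U)=\delta(G[U])$. If $K\subseteq G$ and $v(K)\le M'$,
then Lemma~\ref{lem:sparse} gives $\delta(K)\ge\eta\,e(K)$. If $e(K)<v(K)$, then
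also $\delta(K)\ge v(K)$. In either case $\delta(K)\ge\eta\,v(K)$.

Let $U_0=\emptyset$. When the algorithm makes its $t$-th query, let $U_t$
minimize $\delta$ among the sets of size at most $M'$ that contain $U_{t-1}$ and
both ends of the query. Here and below, choices are made by a fixed rule. By
induction $\delta(U_t)\le2rt$. Hence $|U_t|\le2rM/\eta\le M'-2$, and the next set
is well defined. No superset of $U_t$ of size at most $M'$ has a smaller value of
$\delta$.

Write $U=U_{t-1}$ and $U'=U_t$. Call vertices and edges outside $G[U]$
\emph{new}. Let $G[U]\subseteq K\subseteq G[U']$ have $v'$ new vertices and $e'$
new edges. Then $\delta(K)\ge\delta(U)$, that is,
\begin{equation}
\label{eq:closed}
\sigma:=e'-v'\le e'/r .
\end{equation}
We now dismantle $G[U']$ down to $G[U]$. Reversing the removals gives the steps
that extend the schedule from $G[U]$ to $G[U']$.

\emph{Dismantling.} Let $K\ne G[U]$ be the current graph. If a new vertex has
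degree at most $1$, remove it. Suppose instead that all new vertices have degree
at least $2$. Call a new vertex $z$ a \emph{hub} if the sum of $\deg_K(w)-2$ over
the new vertices $w$ within distance $b$ of $z$ is at least $D$.

\begin{claim}
Some new vertex $z_0$ is at distance more than $\rho+3b$ in $K$ from $U$ and from
all hubs.
\end{claim}

Suppose not. Let $X$ be a maximal set of hubs at pairwise distance more than
$2b$. The sum of $\deg_K(w)-2$ over all new vertices is at most $2\sigma$, so
$|X|\le2\sigma/D\le\eta\sigma$. A breadth-first forest grown from $U\cup X$
reaches every new vertex within $\rho+5b$ steps. It omits exactly $\sigma+|X|$
new edges. Since new vertices have degree at least $2$, each edge of this forest
lies on the path from an end of an omitted edge to its root. By
\eqref{eq:closed},
\[
e'\le(\sigma+|X|)(2\rho+10b+1)
\le\frac{e'}r(1+\eta)\big((1-4\eta)r+11\big)<e' .
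\]
This contradiction proves the claim.

Suppose first that the component of $z_0$ in $K$ is a cycle. If it has at most
$h$ edges, remove it as a closed link. Otherwise remove an open link from it, and
then remove the remaining path leaf by leaf. In both cases we say that the link
is of \emph{cycle type}.

If the component is not a cycle, then the ball of radius $b$ around $z_0$
contains a path $P$ with $s$ edges whose inner vertices have degree $2$. Indeed,
a shortest path of length $b$ from $z_0$ has fewer than $D$ vertices of degree at
least $3$, so it contains such a $P$. If there is no vertex at distance $b$, the
whole component lies in the ball. By Lemma~\ref{lem:sparse} it then has a thread
of length at least $r/3>s$. We remove the $h$ middle edges of $P$, with their
inner vertices, as an open link. We then immediately remove the other inner
vertices of $P$, leaf by leaf. Each of the two remaining pieces of $P$ has at
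least $s/3$ edges. This completes the description of the schedule.

\emph{Proof of (i).} Take a shortest path that joins two distinct links. It uses
only pendant edges. Let its ends be $z\in\Gamma$ and $z'\in\Gamma'$, where thelink $\Gamma$ was added after $\Gamma'$. The top vertex of the path is $z'$ or an
ancestor of $z'$, so it existed when $\Gamma'$ was added. If $\Gamma$ is of cycle
type, then $z$ and all its ancestors were created after $\Gamma'$. The same is
true if $z$ is an inner vertex of $\Gamma$, since then $z$ is a root. So $z$ is
an end of a link in the middle of a path $P$ as above. All inner vertices of $P$
were created after $\Gamma'$, so the path climbs through a whole piece of $P$.

\emph{Proof of (ii).} First let $i\le\rho$. Let $T$ be the union of the vertical
paths from $z$ to the link vertices $i$ levels below it. These vertices are ends
of open links. Suppose that some $z'\in T$ has more than $D+2$ descendants in $T$
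on a single level at most $b$ below it. Then at least two links end at leaves of
$T$ below $z'$. Let $\Gamma$ be the last of these links to be added. It is not of
cycle type, since $z'$ existed when an earlier link was added.

Consider the graph $K$ from which $\Gamma$ was removed during the dismantling. It
contains the subtree of $T$ below $z'$. The vertex $z'$ is within distance
$\rho+b$ of $z_0$. Hence it is not a hub, and its ball of radius $b$ consists of
new vertices. But this ball contains a tree with more than $D+2$ leaves, and all
its vertices have degree at least $2$ in $K$. So $z'$ is a hub, a contradiction.
Therefore $T$ has at most $(D+2)^{\lceil\rho/b\rceil}\le C$ leaves.

Now let $i>\rho$. By Lemma~\ref{lem:growth}, at most $d^{i-\rho}\ln^2n$ vertices
lie $i-\rho$ levels below $z$. The count in (ii) is thus at most
$C\ln^2n\cdot\min\{d^{i-\rho},M'\}$. Finally
$\min\{d^{i-\rho},M'\}\le\theta^i$, by the definition of $\theta$.
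\end{proof}

\spara{Counting connectors.} Fix distinct vertices $x,y$. A subgraph $K$
containing $x$ and $y$ is a \emph{connector} if adding one extra edge $xy$ makes
it $2$-edge-connected. A connector is connected, and only $x$ and $y$ can be
leaves. A union of connectors is a connector.

For a connector $K\subseteq H$, let $\nu(K)$ be the number of links that share a
vertex with $K$. If $\nu(K)\ge2$, then by Lemma~\ref{lem:schedule}(i) there are
edge-disjoint paths of length $\lfloor s/6\rfloor$ in $K$, one starting at each
of these links. Hence
\begin{equation}
\label{eq:nu}
\nu(K)\le1+7e(K)/s .
\end{equation}
Only links create cycles, and each raises the cycle rank by at most one. So the
cycle rank of $K$ is at most $\nu(K)$.

\begin{lemma}
\label{lem:count}
The graph $H$ contains at most $(\ln n)^{C(1+m/s)}\,\theta^{m/2}$ connectors with
$m$ edges.
\end{lemma}

\begin{proof}
Let $K$ be such a connector. Take an ear decomposition of $K+xy$ that starts with
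a cycle through the extra edge. This splits $K$ into at most $\nu(K)+1$ ears, the
first being an $x$--$y$ path. Traverse each ear in a direction in which it makes
no more down steps than up steps. In total there are at most $m/2$ down steps.

Cut each ear into \emph{runs}: single link edges, maximal sequences of up steps,
and maximal sequences of down steps. A down step is never followed by an up step.
So a down run ends at a vertex of a link, unless it is the last run of its ear.
If the last run of an ear goes down, we reverse it and regard it as an up run
from the end of the ear. Now $K$ is an edge-disjoint union of $u$ runs, where
$u\le u_0:=\lceil C(1+m/s)\rceil$ by \eqref{eq:nu}. Each run starts at $x$, at
$y$, or at a vertex of an earlier run.

Fix the start, the length $i$ and the type of a run. An up run is then unique. A
link edge has at most two choices, since links are disjoint. A down run has at
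most $\theta^i\ln^3n$ choices, by Lemma~\ref{lem:schedule}(ii).

It remains to encode the starts. Keep a list of vertices, initially $(x,y)$, and
scan it from left to right. At each entry, output all runs that start there and
have not been output yet, and append their vertices other than the start to the
list. Every run is output, and the list ends with $m+2$ entries. The positions of
the starts form a nondecreasing sequence. So the starts and the lengths can each
be chosen in at most $\binom{m+2+u_0}{u_0}\le(Cs)^{u_0}$ ways. The number of
connectors is therefore at most $u_0(Cs)^{2u_0}(3\ln^3n)^{u_0}\theta^{m/2}$. Now
use $s=O(\ln n)$.
\end{proof}

\spara{A certificate for the posterior.} A \emph{segment} is either an open link,
or a vertical path with $h$ edges whose ends have depth divisible by $h$. A
segment is \emph{bare} in a subgraph $K$ if it lies in $K$ and its inner vertices
have degree $2$ in $K$ and differ from $x$ and $y$. Let $\seg(K)$ be the set of
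segments that are bare in $K$. We record two observations.
\begin{enumerate}
\item[(B1)] Let $J\subseteq K$ be connectors and $B\in\seg(K)$. If $J$ contains an
edge of $B$, then $B\in\seg(J)$. This holds because $J$ has no leaf inside $B$.
\item[(B2)] If two distinct segments lie in $K$ and share an edge, then neither is
bare in $K$. Indeed, both are vertical and have the same top, so they separate at
an inner vertex of degree at least $3$.
\end{enumerate}

For a segment $B$, let $\xi(B)$ be the signed sum of the noise along it. Let
$\pi_B$ be the distribution of this sum under independent noise. By Fourier
inversion, $|k\pi_B(a)-1|\le k\lambda^h\le1/2$ for all $a\in\Z_k$. Define the real
number
\[
z_B=1-\frac1{k\,\pi_B(\xi(B))}.
\]
Weighting the noise by $1-z_B$ makes $\xi(B)$ exactly uniform. Together with
\eqref{eq:params}, this gives
\begin{equation}
\label{eq:z}
|z_B|\le\lambda_1^h,\qquad \E z_B=0,\qquad
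\E\big[(1-z_B)\,\omega^{j\xi(B)}\big]=0\quad\text{for }j\ne0\text{ in }\Z_k .
\end{equation}

Give each segment of $H$ a Boolean variable. Let $\Phi$ be the Boolean function
that equals $1$ when, for some connector $J\subseteq H$, all segments in
$\seg(J)$ have value $1$. Our certificate $\Psi=\Psi^{xy}$ is the multilinear
polynomial of $\Phi$, evaluated at the numbers $z_B$. One can think of $\Psi$ as a
connection probability in a percolation model whose edge probabilities $z_B$ may
be negative. Inclusion--exclusion gives
\begin{equation}
\label{eq:psi}
\Psi=\sum_{\text{connectors }K\subseteq H}\psi(K),\qquad
\psi(K)=\sum_{\mathcal J}(-1)^{|\mathcal J|+1}
\prod_{B\in\bigcup_{J\in\mathcal J}\seg(J)}z_B ,
\end{equation}
where $\mathcal J$ ranges over the families of connectors whose union is $K$. The
\emph{transcript} $\mathcal T$ is the list of all answers on $H$. It determines
the schedule and the output of the algorithm.

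\begin{lemma}
\label{lem:identity}
For every $a\in\Z_k$,
\[
\Pr[\,g(x)-g(y)=a\mid\mathcal T\,]
\le\frac1k+\E\big[\,|\Psi^{xy}|\;\big|\;\mathcal T\,\big].
\]
\end{lemma}

\begin{proof}
Fix a transcript, and with it $H$ and its schedule. Write
$\nabla g(e)=g(u)-g(v)$ for $e=(u,v)$. The posterior probability of $g$ is
proportional to $\prod_{e\in H}q_{\f(e)-\nabla g(e)}$. This is true for adaptive
queries too, because each step is a function of earlier answers. It suffices to
show that for every $j\ne0$,
\begin{equation}
\label{eq:identity}
\sum_g\omega^{j(g(x)-g(y))}\,F(\f-\nabla g)=0,\qquad\text{where }
F(\xi)=(1-\Psi(\xi))\prod_{e\in H}q_{\xi_e}.
\end{equation}
Indeed, \eqref{eq:identity} says that
$\E[\omega^{j\Delta}\mid\mathcal T]=\E[\omega^{j\Delta}\Psi\mid\mathcal T]$, and
the lemma follows by Fourier inversion on $\Z_k$.

Expand $F$ in the characters $\omega^{-\varphi\cdot\xi}$, where
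$\varphi\in\Z_k^{E(H)}$. The sum over $g$ removes all characters except those in
which $\varphi$ is a flow, with net outflow $j$ at $y$, $-j$ at $x$, and $0$
elsewhere. So it is enough to prove, for each such flow, that
\begin{equation}
\label{eq:flow}
\E\big[(1-\Psi(\xi))\,\omega^{\varphi\cdot\xi}\big]=0 ,
\end{equation}
where now $\xi$ is independent noise on the fixed graph $H$.

We evaluate $\Phi$ by a decision tree. Let $H'$ be the union of all connectors in
$H$ that use no edge of a segment already found to have value $0$. The graph $H'$
can only shrink. While some unread segment is bare in $H'$, read its value. At
the end, output $1$ if and only if $H'$ is nonempty.

This tree computes $\Phi$. If it outputs $1$, then the final $H'$ is a connector
whose bare segments all have value $1$. Conversely, if $J$ is a connector whose
bare segments all have value $1$, then (B1) shows that $J\subseteq H'$ throughout.
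By uniqueness of multilinear polynomials,
\[
1-\Psi=\sum_{\text{leaves with output }0}\
\prod_{B\text{ read as }1}z_B\prod_{B\text{ read as }0}(1-z_B).
\]
By (B2), the segments read on the way to any one leaf are edge-disjoint.

Let $J$ be the component of the support of $\varphi$ that contains $x$. It
contains $y$, because the net outflow of a component is zero. A bridge of $J+xy$
that lies in $J$ would carry zero flow. Hence $J$ is a connector.

Fix a leaf with output $0$. Initially $J\subseteq H'$, and finally $H'$ is empty.
So there is a first segment $B$ that is read as $0$ and shares an edge with $J$.
When $B$ is read we still have $J\subseteq H'$, so $B\in\seg(J)$ by (B1). Thus
$\varphi$ takes a constant value $j'\ne0$ along $B$. Since the segments read are
edge-disjoint, the contribution of this leaf to \eqref{eq:flow} has the factor
$\E[(1-z_B)\omega^{j'\xi(B)}]$. This factor is zero by \eqref{eq:z}.
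\end{proof}

\begin{lemma}
\label{lem:coef}
Let $K\subseteq H$ be a connector.
\begin{enumerate}
\item[(i)] If an open link $\Gamma$ is bare in $K$, then $\psi(K)$ equals
$z_\Gamma$ times a quantity that does not depend on the noise on $\Gamma$.
\item[(ii)] For all values of the noise,
$|\psi(K)|\le C^{\nu(K)+1}\lambda_1^{e(K)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (B1), every product in the definition of $\psi(K)$ contains $z_B$ for all
$B\in\seg(K)$. An open link shares an edge with no other segment, so (i) follows.

Write $\nu=\nu(K)$. Cut $K$ into threads at $x$, at $y$, and at the vertices of
degree at least $3$. Since the cycle rank of $K$ is at most $\nu$, there are
$\tau\le3\nu+1$ threads. Let $\mathcal O$ be the set of segments that lie in $K$
but are not bare. A vertical segment is determined by its lowest edge. If it
belongs to $\mathcal O$, this edge is among the first or last $h$ edges of its
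thread. Hence $|\mathcal O|\le2h\tau+\nu$. We can write
\[
\psi(K)=\prod_{B\in\seg(K)}z_B\cdot
\sum_{\mathcal S\subseteq\mathcal O}\mu(\mathcal S)\prod_{B\in\mathcal S}z_B ,
\]
where $\mu(\mathcal S)$ collects the signs in \eqref{eq:psi}.

To bound $\mu$, note that each connector $J\subseteq K$ is a union of threads of
$K$. Take one Boolean variable for each thread and one for each member of
$\mathcal O$. Consider the OR, over all connectors $J\subseteq K$, of the AND of
the threads in $J$ and the segments in $\seg(J)\cap\mathcal O$. By
inclusion--exclusion, $\mu(\mathcal S)$ is the coefficient, in the multilinear
polynomial of this function, of the monomial formed by $\mathcal S$ and all the
threads. So $|\mu(\mathcal S)|\le2^{\tau+|\mathcal O|}$, and the sum over
$\mathcal S$ has absolute value at most $C^{\nu+1}$.

Finally, delete the at most $h\nu$ link edges from the threads. What remains is a
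union of at most $2(\tau+h\nu)$ edge-disjoint vertical paths. Each of them is
covered by bare segments, except for fewer than $2h$ edges. So the segments in
$\seg(K)$ cover all but $C(\nu+1)$ edges of $K$, and (ii) follows from
\eqref{eq:z}.
\end{proof}

\spara{The price of adaptivity.} The graph $H$ depends on the noise, so the terms
in \eqref{eq:psi} are not orthogonal. The next lemma shows that their sum is
nevertheless not much larger than an orthogonal sum would be. The idea is to use
a moment of order $\ln^2n$. For such a moment, a factor $1+\beta$ per edge pays
for a union bound over everything the algorithm might do next.

\begin{lemma}
\label{lem:adaptive}
Let $p=\ln^2n$. For all distinct $x,y$,
\[
\big(\E|\Psi^{xy}|^p\big)^{1/p}\le(\ln n)^Ce^{-c\,\dist_G(x,y)} .
\]
\end{lemma}

\begin{proof}
Condition on $g$. Each step of the schedule is then determined by the noise on
the earlier steps, and the noise on its own edges is independent of the past.
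Every step adds a vertex, so by padding with empty steps we may assume that there
are exactly $n$ steps. Let $H_t$ be the graph after $t$ steps, and let $\E_t$
denote expectation given the first $t$ steps and their noise.

\emph{Partial sums.} A \emph{decorated edge} is an edge of $G$ together with a
noise value and a role. The role of a pendant edge says which end is the child,
and gives the depth of the child modulo $h$. The role of a link edge names the
link. There are at most $n^C$ decorated edges. The number $\psi(K)$ depends only
on the decorated edges of $K$. So $\psi(S)$ is defined for every set $S$ of
decorated edges that forms a connector in some schedule. For all other sets, put
$\psi(S)=0$. Lemma~\ref{lem:coef}(i) holds for all these connectors, since its
proof uses only (B1).

For every set $S$ of decorated edges, define
\[
\Psi_t(S)=\sum_{K\subseteq E(H_t)}\psi(K\cup S).
\]
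Here and below, a term indexed by a union is zero if the two sets use a common
edge of $G$. We have $\Psi_0(S)=\psi(S)$ and $\Psi_n(\emptyset)=\Psi$. Also
\begin{equation}
\label{eq:step}
\Psi_{t+1}(S)=\Psi_t(S)+\sum_{F}\Psi_t(S\cup F),
\end{equation}
where $F$ ranges over the nonempty sets of decorated edges added in step $t+1$.

\emph{A variance proxy.} We define numbers $A_t(S)\ge0$ that do not depend on the
noise values recorded in $S$. Let $A_0(S)$ be the maximum of $\psi(S)^2$ over
these values, and put $\Lambda=\ln^3n$. Say that a step \emph{touches} $S$ if it
creates $x$, $y$, or an end of an edge in $S$. There are four cases for step
$t+1$.
\begin{enumerate}
\item \emph{The step adds a pendant edge $e$ and touches $S$.} By
\eqref{eq:step},
\[
\Psi_{t+1}(S)^2\le(1+1/\beta)\Psi_t(S)^2+(1+\beta)\Psi_t(S\cup\{e\})^2 .
\]
Put $A_{t+1}(S)=\Lambda A_t(S)+(1+\beta)^2A_t(S\cup\{e\})$.

\item \emph{The step adds a link $\Gamma$ and touches $S$.} Then
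$\Psi_{t+1}(S)^2\le2^h\sum_{F\subseteq\Gamma}\Psi_t(S\cup F)^2$, where the sum
includes $F=\emptyset$. Put
$A_{t+1}(S)=\Lambda\sum_{F\subseteq\Gamma}A_t(S\cup F)$.

\item \emph{The step adds an open link $\Gamma$ and does not touch $S$.} A proper
nonempty subset of $\Gamma$ would create a leaf other than $x$ and $y$. So the
increment in \eqref{eq:step} is $\Psi_t(S\cup\Gamma)$. The link is bare in every
connector that contributes to it. By Lemma~\ref{lem:coef}(i) and \eqref{eq:z},
the increment has conditional mean zero. Lemma~\ref{lem:smooth} gives
\[
\big(\E_t|\Psi_{t+1}(S)|^p\big)^{2/p}
\le\Psi_t(S)^2+3p\max\Psi_t(S\cup\Gamma)^2,
\]
where the maximum is over the noise values on $\Gamma$. Put
$A_{t+1}(S)=A_t(S)+\Lambda A_t(S\cup\Gamma)$.

\item \emph{All other cases.} Either the step adds no edge, or using its edges
would create a leaf other than $x$ and $y$, or a component containing neither of
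them. So $\Psi_{t+1}(S)=\Psi_t(S)$. Put $A_{t+1}(S)=A_t(S)$.
\end{enumerate}
In every case $A_{t+1}(S)$ is determined before the noise of step $t+1$ is drawn.
By induction, $A_t(S)=0$ implies $\Psi_t(S)=0$.

\emph{Comparing the two.} Let $R_t(S)=(\Psi_t(S)^2/A_t(S))^{p/2}$, with $0/0=0$.
Then $R_0(S)\le1$. For large $n$ we have
$\Lambda\ge(1+\beta)\max\{1+1/\beta,\,2^h,\,3p\}$. A ratio of two sums of
nonnegative terms is at most the largest ratio of corresponding terms. So in all
four cases
\[
\E_tR_{t+1}(S)\le R_t(S)+(1+\beta)^{-p/2}\sum_{F}R_t(S\cup F).
\]
Here we let $F$ range over \emph{all} nonempty sets of at most $h$ decorated
edges. This range does not depend on the choices of the algorithm, and it has at
most $n^C$ members. Taking expectations and then the maximum over $S$, we get
\begin{equation}
\label{eq:ratio}
\max_S\E R_n(S)\le\big(1+n^C(1+\beta)^{-p/2}\big)^n\le2 .
\end{equation}

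\emph{Bounding the proxy.} Unrolling the recursion writes $A_n(\emptyset)$ as a
weighted sum of the numbers $A_0(K)$ over the connectors $K\subseteq H$. The
weight of $K$ is a product of factors of three kinds.
\begin{itemize}
\item A factor at most $(1+\beta)^2$ for each pendant edge of $K$.
\item A factor at most $\Lambda$ for each link that shares a vertex with $K$.
\item A factor at most $\Lambda$ for each vertex of $K$ whose edge to its parent
is not in $K$.
\end{itemize}
A vertex of the third kind is the top of a component of $K$ minus its link edges,
so there are at most $1+h\nu(K)$ of them. By Lemma~\ref{lem:coef}(ii),
\eqref{eq:nu} and Lemma~\ref{lem:count}, for every outcome of the noise,
\[
A_n(\emptyset)\le\sum_{m\ge\dist_G(x,y)}
(\ln n)^{C(1+m/s)}\Big((1+\beta)^4\lambda^2\sqrt\theta\Big)^m .
\]
We chose the parameters so that $(\ln n)^{C/s}$ is as close to $1$ as we like. By
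\eqref{eq:params}, the sum is at most $(\ln n)^Ce^{-c\,\dist_G(x,y)}$. Together
with \eqref{eq:ratio}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The schedule of Lemma~\ref{lem:schedule} does not depend on the pair $x,y$, and
the output of the algorithm is a function of $\mathcal T$. By
Lemma~\ref{lem:identity}, the probability of success exceeds $1/k$ by at most
\[
\E\max_{\dist_G(x,y)\ge\ell}|\Psi^{xy}|
\le\Big(\sum_{\dist_G(x,y)\ge\ell}\E|\Psi^{xy}|^p\Big)^{1/p}
\le n^{2/p}(\ln n)^Ce^{-c\ell}.
\]
The last step uses Lemma~\ref{lem:adaptive}. Finally, $n^{2/p}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We may assume $\epsilon<\gamma$. For fixed $x,y$, the expected number of
$x$--$y$ paths of length at most $\frac12\log_dn$ is $O(n^{-1/2})$. So \whp{}
Theorem~\ref{thm:lower} applies with $\ell=\frac12\log_dn$.
\end{proof}

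\section{Conclusion}
\label{sec:concl}

Above the Kesten--Stigum bound, aligning two items on a known sparse random graph
takes $n^{\min\{\gamma,1\}+o(1)}$ queries. A vote over paths attains this
exponent, and neither adaptivity nor unlimited computation improves it. The lower
bound uses only the ball growth and the sparsity of small subgraphs stated in
Lemmas~\ref{lem:growth} and~\ref{lem:sparse}, so it applies to every graph with
these two properties.

Several questions remain. For $d\lambda^4<1$ our bounds differ by a
polylogarithmic factor, and we do not know whether $\Omega(n)$ queries are
necessary. For $d\lambda^4>1$ we have not determined the $n^{o(1)}$ factor, or
the best success probability attainable with $n^{\gamma+o(1)}$ queries. It would
also be interesting to find the cost of aligning $m$ given items, for $m$ between
$2$ and $n$.

\end{document}
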